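\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lip}{Lip}

\title{A Johnson--Lindenstrauss Lemma for Smooth Functions with Applications to Neural Networks and Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When high-dimensional data are compressed by a random matrix $A$, the function left for a neural network to approximate is no longer the target $f$, but a function $g$ with $g(Ax)\approx f(x)$. Karnik, Wang, and Iwen showed that $g$ inherits the H\"older continuity of $f$, and that an exact factorization can fail as soon as $g$ must be differentiable. We determine how much smoothness survives. Let $1<\beta\le2$, and let $\calS$ be a subset of the unit ball of $\R^D$ whose unit secants have Gaussian width $\omega$. We prove that a single Gaussian matrix with $O(\omega^2\eps^{-2(\beta-1)/\beta})$ rows factors \emph{every} $C^\beta$ function of norm one on $\calS$ up to error $\eps$, with an outer function whose $C^\beta$ norm is bounded independently of $\calS$ and of both dimensions. For $\beta=2$, the Lipschitz constant of the gradient is preserved almost exactly. The number of rows is optimal for finite sets, sparse vectors, and low-rank matrices. The range of $\beta$ is also optimal: for every $\beta>2$, an explicit function on the $2$-sparse vectors needs $\Omega(D)$ rows. If derivatives are measured in the Frobenius norm, however, all orders of smoothness survive with the same power of $\eps$, at the cost of powers of $\omega$ and a logarithm. The main tool is a Lipschitz map that transfers all linear functionals through the embedding. As applications, we bound the size of networks with a frozen random first layer, and we find the sharp trade-off between smoothness and accuracy in compressive sensing.
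\end{abstract}

\section{Introduction}
Neural networks often see high-dimensional data only after linear compression. An untrained random layer can make training feasible on inputs with millions of coordinates \cite{Wojcik}, and in compressive sensing the compressed vector is all that is ever measured. In both cases a point $x$ of a low-complexity set $\calS\subset\R^D$ is replaced by $Ax\in\R^d$ with $d\ll D$. The Johnson--Lindenstrauss (JL) lemma \cite{JL} guarantees that distances survive this step. Approximation and learning rates, however, are governed by the smoothness of the target. One would therefore like to know whether a smooth function of $x$ is still a smooth function of $Ax$.

Karnik, Wang, and Iwen \cite{KWI} settled this question up to Lipschitz continuity. If $A$ is a JL embedding of $\calS$, then every H\"older function on $\calS$ equals $g\circ A$ for a function $g$ with nearly the same H\"older constant. They deduced network size bounds that are exponential only in the intrinsic complexity of $\calS$. They also found an obstruction to going further. Suppose that $g$ is differentiable and that $g(Ax)$ is the squared norm of $x$ for all $2$-sparse $x$. Differentiating at the basis vector $e_i$ gives $A^T\nabla g(Ae_i)=2e_i$, so $A$ has rank $D$. For this reason their theory gains nothing from derivatives of the target, which they name as one of its limitations.

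This paper measures the size of that obstruction and finds the point at which it becomes fatal. Take $n$ points in the unit ball. We ask for one JL embedding $A$ such that every function of bounded $C^\beta$ norm agrees on these points, up to a small error $\eps$, with $g\circ A$ for some $g$ of bounded $C^\beta$ norm. For large $n$, the number of rows needed in the worst case turns out to be
\begin{equation}\label{eq:summary}
d\asymp \eps^{-2(\beta-1)/\beta}\log n\quad\text{if }1<\beta\le2,
\qquad\qquad
d\gtrsim\sqrt n\quad\text{if }\beta>2.
\end{equation}
In this sense JL embeddings preserve exactly two derivatives. In the example above, a function $g$ with a Lipschitz gradient achieves error $O(\log D/d)$, which is the \emph{square} of the distortion of the embedding.

\section{Main Results}
We first fix notation. The Euclidean norm is $|\cdot|$, and $B^D$ is the closed unit ball of $\R^D$. After translating and rescaling, we assume throughout that $0\in\calS\subset B^D$ and that $\calS$ has at least two points. Its set of unit secants and their Gaussian width are
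$$U_\calS=\overline{\left\{\frac{x-x'}{|x-x'|}: x\ne x'\in\calS\right\}},\qquad \omega=\mathbb E\sup_{v\in U_\calS}\ip{v,\xi},\quad \xi\sim N(0,I).$$
A set of $n$ points has $\omega^2\lesssim\log n$. A matrix $A\in\R^{d\times D}$ is a \emph{$\rho$-JL embedding} of $\calS$ if
\begin{equation}\label{eq:JL}
\big||Az|-|z|\big|\le\rho
\end{equation}
for all $z\in U_\calS$. We call it a \emph{convex $\rho$-JL embedding} if \eqref{eq:JL} holds for all $z\in\conv(U_\calS)$. This is the convex hull distortion of \cite{NN}. A Gaussian matrix with $d\gtrsim\omega^2/\rho^2$ rows has both properties (Proposition~\ref{prop:Gauss}).

For $\beta>1$, write $\beta=\ell+\alpha$ with $\ell$ an integer and $\alpha\in(0,1]$. For an $\ell$ times continuously differentiable real function $f$ on a Euclidean space, set
$$[f]_\beta=\sup_{x\ne x'}\frac{\|\nabla^\ell f(x)-\nabla^\ell f(x')\|}{|x-x'|^\alpha},\qquad \|f\|_{C^\beta}=\max\Big\{[f]_\beta,\ \max_{1\le m\le\ell}\|\nabla^mf(0)\|\Big\},$$
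where $\|\cdot\|$ is the operator norm of a multilinear form. Thus $[f]_2$ is the Lipschitz constant of $\nabla f$, and $\|f\|_{C^\beta}$ controls the derivatives of orders $1,\dots,\ell$ on bounded sets. We define $\|f\|_{C^\beta_F}$ in the same way using the Frobenius norm $\|\cdot\|_F$. The two definitions coincide for $\beta\le2$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\beta$ and may change from line to line.\\

\noindent\textbf{Contributions and Related Work:} Our main contribution is to extend the factorization lemma of \cite{KWI} from $\beta\le1$ to $\beta>1$, together with matching lower bounds. As in \cite{KWI}, the set $\calS$ is arbitrary and one matrix serves all functions at once. Labate and Shi \cite{LS} independently developed an approach similar to that of \cite{KWI}. Higher smoothness has been exploited for networks that see the uncompressed input, both on manifolds \cite{Chen} and on sets of low Minkowski dimension \cite{NI}. Those bounds have constants that grow with $D$, and they do not describe the regularity of the target after compression.

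The closest earlier work concerns linear functions. A fixed functional $\ip{p,\cdot}$ survives a random projection because $\ip{Ap,Av}\approx\ip{p,v}$ with high probability \cite{AV}. This formula cannot serve all $p$ at once, since $A$ has a kernel. Work on terminal embeddings \cite{MMMR,NN,CIR} shows by a minimax argument that every $p$ nevertheless has some substitute $q$ with $\ip{q,Av}\approx\ip{p,v}$ on all secants. H\"older continuity of such constructions is studied in \cite{BCHI}. To carry a Lipschitz gradient field through $A$, we need $q$ to be a \emph{Lipschitz} function of $p$, with a dimension-free constant. Theorem~\ref{thm:lift} provides this. Its proof uses duality and an auxiliary Markov chain, a strategy that goes back to Ball's extension theorem \cite{Ball}.

Our main theorem is the following. See Appendix~\ref{app:main} for the proof.

\begin{thm}\label{thm:main}
Let $1<\beta\le2$ and $\rho\in(0,\frac12]$, and let $A\in\R^{d\times D}$ be a convex $\rho$-JL embedding of $\calS$. Let $f:\R^D\to\R$ satisfy $\|f\|_{C^\beta}\le1$.

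(a) For every $K\ge1$ there are $g,h:\R^d\to\R$ such that $f(x)=g(Ax)+h(Ax)$ for all $x\in\calS$, and
$$\|g\|_{C^\beta}\le CK,\qquad \Lip(h)\le C\rho,\qquad \sup|h|\le C\left(\frac{\rho^\beta}{K}\right)^{1/(\beta-1)}.$$

(b) If $\beta=2$, then for every $\eta\in(0,1]$ there is $g:\R^d\to\R$ such that
$$[g]_2\le\frac{1+\eta}{(1-\rho)^2}\qquad\text{and}\qquad |f(x)-g(Ax)|\le C\eta^{-3}\rho^2\quad\text{for all }x\in\calS.$$
\end{thm}

The gradient of $g$ is built from that of $f$ by the next result, which is proved in Appendix~\ref{app:lift}.

\begin{thm}\label{thm:lift}
Let $A\in\R^{d\times D}$ be a convex $\rho$-JL embedding of $\calS$, and let $\eta>0$. There is a map $J:B^D\to\R^d$ with $J(0)=0$ such that, for all $p,p'\in B^D$ and $v\in U_\calS$,
$$|J(p)-J(p')|\le\sqrt{1+\eta}\,|p-p'|\qquad\text{and}\qquad|\ip{J(p),Av}-\ip{p,v}|\le\rho\sqrt{1+1/\eta}.$$
\end{thm}

Theorem~\ref{thm:main} has a converse. An embedding through which even the linear functions factor smoothly must satisfy a convex hull inequality, with the same relation between $\rho$, $K$, and the error. See Appendix~\ref{app:lower} for the proof.

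\begin{thm}\label{thm:converse}
Let $\beta>1$, $0<\eps\le K$, and $r=(\eps/K)^{1/\beta}$. Let $V$ be a set of unit vectors such that $\calS$ contains $(jr/\ell)v$ for all $v\in V$ and $j=0,\dots,\ell$. Let $A\in\R^{d\times D}$ satisfy $|Av|\le2$ on $V$. Suppose that for every unit vector $p$ there is $g$ with $\|g\|_{C^\beta}\le K$ and $|g(Ax)-\ip{p,x}|\le\eps$ on $\calS$. Then
$$|z|\le K|Az|+CK^{1/\beta}\eps^{1-1/\beta}\qquad\text{for all }z\in\conv(V\cup-V).$$
\end{thm}

Beyond two derivatives, dimension reduction is impossible in general, even if the matrix is tailored to the target function. This is also proved in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:barrier}
Let $\beta>2$, let $D\ge2$ be a power of two, and let $\calS$ be the set of $2$-sparse vectors in $B^D$. There is an explicit $f$ with $\|f\|_{C^\beta}\le1$ that has the following property. Let $K\ge1$, and let $A\in\R^{d\times D}$ have columns of norm at most $2$. If $\|g\|_{C^\beta}\le K$ and $|f(x)-g(Ax)|\le cK^{-2/(\beta-2)}$ on $\calS$, then
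$$d\ge cD/K^2.$$
It suffices that the error bound hold on a subset of $O(D^2)$ points of $\calS$, chosen independently of $A$ and $g$.
\end{thm}

The Hessians of this function have many large eigenvalues. Ruling that out restores dimension reduction at every order. See Appendix~\ref{app:higher} for the proof.

\begin{thm}\label{thm:higher}
Let $\beta>2$ and $\rho\in(0,\frac12]$, and let $A\in\R^{d\times D}$ be a convex $\rho$-JL embedding of $\calS$. For every $f$ with $\|f\|_{C^\beta_F}\le1$ there is $g:\R^d\to\R$ such that
$$\|g\|_{C^\beta}\le C\lambda\,\omega^{2\beta}\qquad\text{and}\qquad|f(x)-g(Ax)|\le C(\omega^2\rho)^{\beta/(\beta-1)}\quad\text{for all }x\in\calS.$$
Here $\lambda=\log(1/\rho)$ if $\beta$ is an integer, and $\lambda=1$ otherwise.
\end{thm}

\begin{remark}
Theorems~\ref{thm:main} and \ref{thm:higher} are deterministic, so $f$ may be chosen after $A$. In particular, they apply coordinatewise to vector-valued targets at no cost in $d$.
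\end{remark}

\begin{remark}
If the points of $\calS$ are at least $(\rho/K)^{1/(\beta-1)}$ apart, then the proof of Theorem~\ref{thm:main}(a) gives $h=0$. Hence $O(r^{-2(\beta-1)}\log n)$ rows give an exact smooth factorization on any $n$ points with separation $r\le1$.
\end{remark}

\begin{remark}
The Frobenius condition holds with a dimension-free constant for shallow networks $\sum_i c_i\sigma(\ip{a_i,x}+b_i)$ of any width, provided that $\sum_i|c_i|\le1$, $|a_i|\le1$, and $\sigma$ has bounded derivatives.
\end{remark}

\subsection{Convex JL embeddings and Gaussian width}
A set and its convex hull have the same Gaussian width. The matrix deviation inequality \cite{LMPV}, applied to $\conv(U_\calS)$, therefore gives the following known fact (see also \cite{CIR}).

\begin{prop}\label{prop:Gauss}
Let $\rho,\delta\in(0,1)$, and let $A\in\R^{d\times D}$ have independent $N(0,1/d)$ entries. If $d\ge C\rho^{-2}(\omega^2+\log\frac2\delta)$, then $A$ is a convex $\rho$-JL embedding of $\calS$ with probability at least $1-\delta$.
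\end{prop}

Note that $\omega\ge\sqrt{2/\pi}$ always. Thus Theorem~\ref{thm:main} reaches error $\eps$ with $O(\omega^2\eps^{-2(\beta-1)/\beta})$ rows, and Theorem~\ref{thm:higher} does so with $O(\omega^6\eps^{-2(\beta-1)/\beta})$ rows. Drawing the matrix requires no knowledge of $\calS$ beyond a bound on $\omega$.

\subsection{Dimension-free extension of values and gradients}
The H\"older extension theorem used in \cite{KWI} is replaced here by two results whose constants do not depend on the dimension.

\begin{prop}\label{prop:ext}
Let $Y\subset\R^d$, $u:Y\to\R$, $G:Y\to\R^d$, and $M>0$.

(a) \textup{(Azagra and Mudarra \cite{AM})} Let $1<\beta\le2$. Suppose that for all $y,y'\in Y$,
$$|u(y')-u(y)-\ip{G(y),y'-y}|\le M|y'-y|^\beta,\qquad|G(y')-G(y)|\le M|y'-y|^{\beta-1}.$$
Then there is $g:\R^d\to\R$ with $(g,\nabla g)=(u,G)$ on $Y$ and $[g]_\beta\le CM$.

(b) \textup{(Wells \cite{Wells}; see also \cite{LeGruyer})} There is $g:\R^d\to\R$ with $(g,\nabla g)=(u,G)$ on $Y$ and $[g]_2\le M$ if and only if, for all $y,y'\in Y$,
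$$u(y')-u(y)\le\tfrac12\ip{G(y)+G(y'),y'-y}+\tfrac M4|y'-y|^2-\tfrac1{4M}|G(y')-G(y)|^2.$$
\end{prop}

\subsection{Networks with a frozen first layer}
Let $\calN(\calS,t)$ be the number of balls of radius $t$ needed to cover $\calS$. The next result shows that a network behind a random layer can take advantage of any order of smoothness. It is proved in Appendix~\ref{app:net}.

\begin{thm}\label{thm:net}
Let $\beta>1$ and $\eps\in(0,\frac12)$. There is a ReLU architecture consisting of a linear first layer with $d\le C'\eps^{-2(\beta-1)/\beta}$ outputs, followed by at most
$$C'\,\calN(\calS,\eps^{1/\beta})\,d^{\,\ell}\log\tfrac1\eps\ \text{ edges}\qquad\text{in}\qquad C'\log\tfrac1\eps\ \text{ layers},$$
that approximates every $f$ with $\|f\|_{C^\beta_F}\le1$ uniformly on $\calS$ to within $\eps$. Only the last layer depends on $f$. The constant $C'$ depends only on $\beta$ and $\omega$.
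\end{thm}

If $\calS$ has a $\frac12$-JL embedding into $\R^{d_0}$, then $\calN(\calS,t)\le(C/t)^{d_0}$ for $t\le1$. The construction in \cite{KWI} then uses on the order of $\eps^{-d_0}$ edges after the first layer, however smooth $f$ is. For $\beta=2$, Theorem~\ref{thm:net} lowers this to $\eps^{-d_0/2-1}\log\frac1\eps$. It can therefore pay to use many more random rows than are needed to preserve distances. For fixed $D$ the exponent in \cite{NI} is better, but here nothing after the first layer depends on $D$.

\section{Applications to Inverse Problems}
Now regard $y=Ax$ as a measurement and $f(x)$ as a quantity to be reconstructed, such as a coordinate or a local average of $x$. A Lipschitz decoder can recover $f(x)$ exactly from a JL embedding. We ask what is lost when the decoder must be smooth, as a network with smooth activations and controlled weights is. Define
$$\calE_\beta(\calS,d,K)=\inf_A\ \sup_{\|f\|_{C^\beta}\le1}\ \inf_{\|g\|_{C^\beta}\le K}\ \sup_{x\in\calS}|f(x)-g(Ax)|.$$
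The first infimum is over all $A\in\R^{d\times D}$ with $|Ax|\le2|x|$ on $\calS$. Some such normalization is needed, because enlarging $A$ flattens $g$. The two propositions below are proved in Appendix~\ref{app:appl}.\\

\noindent\textbf{Sparse recovery:} On the sets that gave rise to the obstruction in \cite{KWI}, Theorem~\ref{thm:main} is sharp in the sparsity, the dimensions, and $K$.

\begin{prop}\label{prop:sparse}
Let $\calS$ be the set of $s$-sparse vectors in $B^D$, let $\kappa=s\log(eD/s)$, and let $C\kappa\le d\le\sqrt{sD}$. For $1<\beta\le2$ and $K\ge C$,
\begin{equation}\label{eq:rate}
\calE_\beta(\calS,d,K)\asymp K^{-1/(\beta-1)}\left(\frac\kappa d\right)^{\beta/(2\beta-2)}.
\end{equation}
Gaussian matrices attain the upper bound. The lower bound holds for all $\beta>1$ and $K\ge1$, even if only linear $f$ are considered.
\end{prop}

In particular, the best error of a decoder with a $K$-Lipschitz gradient is of order $s\log(eD/s)/(Kd)$. The last assertion also shows that Theorem~\ref{thm:higher} is optimal up to powers of $\omega$ and $\lambda$.\\

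\noindent\textbf{Low-rank matrix recovery:} The same law holds for matrices, all the way up to the ambient dimension.

\begin{prop}\label{prop:lowrank}
Let $\calS$ be the set of $n\times n$ matrices of rank at most $s$ and Frobenius norm at most $1$. Then the conclusions of Proposition~\ref{prop:sparse} hold with $\kappa=sn$, for $C\kappa\le d<n^2$.
\end{prop}

\begin{remark}\label{rem:finite}
Let $1<\beta\le2$, $K\ge1$, and $\delta=K^{1/\beta}\eps^{1-1/\beta}\le c$. Appendix~\ref{app:appl} also gives a set of $n$ points on which error $\eps$ requires $d\gtrsim\min\{\sqrt n,\ \delta^{-2}\log n\}$. Together with Theorems~\ref{thm:main} and \ref{thm:barrier}, this proves \eqref{eq:summary}.
\end{remark}

\section{Conclusions, Limitations, and Discussion}
After a random projection with distortion $\rho$, a function with a Lipschitz gradient becomes an equally smooth function plus a remainder of slope $O(\rho)$ and height $O(\rho^2)$. The counterexample of \cite{KWI} detects only this remainder. The essential barrier lies at two derivatives: linear forms can be carried through a JL embedding, whereas quadratic forms of high rank cannot. A related difference between vectors and operators limits dimension reduction for quantum states \cite{HMS}.

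Several questions remain. For $\beta>2$ we do not know whether the powers of $\omega$ in Theorem~\ref{thm:higher}, or the logarithm at integer $\beta$, are necessary. Our lower bounds hold for the stated sets and ranges of $d$, and other sets can do better. A ball in a subspace, for instance, admits an exact factorization. The map $J$ is obtained by a separation argument, and we give no fast way to evaluate it. Finally, the constant in Theorem~\ref{thm:net} grows at least exponentially in $\omega^2$, and we do not claim that this network size is optimal.

\appendix

\section{Proof of Theorem~\ref{thm:lift}}\label{app:lift}
Let $\calT=\conv(U_\calS)$, which is compact, convex, and symmetric. Put $\delta=\rho\sqrt{1+1/\eta}$. Fix distinct points $p_1,\dots,p_n\in B^D$ with $n\ge2$, and for $q\in\R^d$ define
$$E_i(q)=\max_{z\in\calT}\big(\ip{p_i,z}-\ip{q,Az}\big)=\max_{v\in U_\calS}|\ip{p_i,v}-\ip{q,Av}|.$$
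We first prove an averaged form of the theorem.

\begin{lem}\label{lem:avg}
Let $w_{ij}=w_{ji}>0$ and $m_i>0$. For an $n$-tuple $u$ of vectors, put $\calD(u)=\sum_{i<j}w_{ij}|u_i-u_j|^2$. Then
$$\inf_{q\in(\R^d)^n}\Big(\calD(q)+\sum_im_iE_i(q_i)\Big)\le(1+\eta)\calD(p)+\delta\sum_im_i.$$
\end{lem}

\begin{proof}
Put $M=\sum_im_i$ and $\tau=\eta\calD(p)/M>0$. For $n$-tuples of vectors in $\R^D$ or in $\R^d$, define
$$\ip{u,u'}_m=\sum_im_i\ip{u_i,u_i'},\qquad(\calL u)_i=\frac1{m_i}\sum_{j\ne i}w_{ij}(u_i-u_j).$$
The operator $\calL$ is self-adjoint for $\ip{\cdot,\cdot}_m$, and $\ip{u,\calL u}_m=\calD(u)$. Consider the pair of dual norms
$$\|u\|_+^2=\ip{u,(\calL+\tau)u}_m,\qquad\|u\|_-^2=\ip{u,(\calL+\tau)^{-1}u}_m=\int_0^\infty e^{-\tau t}\sum_im_i\big|(e^{-t\calL/2}u)_i\big|^2\,dt.$$

Since $-\calL$ generates a Markov chain, $e^{-t\calL/2}$ is a stochastic matrix. Hence, if $z\in\calT^n$, every entry of $e^{-t\calL/2}z$ again lies in $\calT$. Writing $Az=(Az_i)_i$, we get from \eqref{eq:JL} that
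$$\big|(e^{-t\calL/2}z)_i\big|\le\big|(e^{-t\calL/2}Az)_i\big|+\rho\qquad\text{for all $i$ and all $t\ge0$.}$$
Minkowski's inequality, applied to the integral formula above, now gives
\begin{equation}\label{eq:key}
\|z\|_-\le\|Az\|_-+\rho\sqrt{M/\tau}\qquad\text{for all }z\in\calT^n.
\end{equation}

We have $\calD(q)\le\|q\|_+^2$. By the minimax theorem, which applies because $\calT^n$ is compact and convex, the infimum in the lemma is at most
\begin{align*}
\inf_q\max_{z\in\calT^n}\Big(\|q\|_+^2+\ip{p,z}_m-\ip{q,Az}_m\Big)
&=\max_{z\in\calT^n}\Big(\ip{p,z}_m-\tfrac14\|Az\|_-^2\Big)\\
&\le\max_{s\ge0}\Big(\|p\|_+\big(s+\rho\sqrt{M/\tau}\big)-\tfrac14s^2\Big)&&\text{by \eqref{eq:key}}\\
&=\|p\|_+^2+\rho\|p\|_+\sqrt{M/\tau}.
\end{align*}
Finally, $|p_i|\le1$ gives $\|p\|_+^2\le\calD(p)+\tau M=(1+\eta)\calD(p)$. Therefore $\rho\|p\|_+\sqrt{M/\tau}\le\delta M$, and the lemma follows.
\end{proof}

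We now remove the averaging. Let $\mathcal K$ be the set of arrays $((a_{ij})_{i<j},(b_i)_i)$ for which some $q\in(\R^d)^n$ satisfies $|q_i-q_j|^2\le a_{ij}$ and $E_i(q_i)\le b_i$ for all indices. This set is convex, consists of nonnegative arrays, and is closed under increasing any entry.

We claim that the array with $a_{ij}=(1+\eta)|p_i-p_j|^2$ and $b_i=\delta$ lies in the closure of $\mathcal K$. If not, some linear functional has an infimum over $\mathcal K$ that is strictly larger than its value at this array. Its coefficients $(w_{ij}),(m_i)$ must be nonnegative. Adding a small positive number to every coefficient preserves the strict inequality, because the arrays in $\mathcal K$ are nonnegative. This contradicts Lemma~\ref{lem:avg}.

Take increasing finite symmetric sets $P_1\subset P_2\subset\dots\subset B^D$ that contain $0$ and a nonzero point, and whose union is dense. By the claim there are maps $J_k:P_k\to\R^d$ such that
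$$|J_k(p)-J_k(p')|^2\le(1+\eta)|p-p'|^2+\tfrac1k,\qquad|\ip{J_k(p),Av}-\ip{p,v}|\le\delta+\tfrac1k$$
for all $p,p'\in P_k$ and $v\in U_\calS$. Replacing $J_k(p)$ by $\frac12(J_k(p)-J_k(-p))$ preserves both inequalities and gives $J_k(0)=0$. The maps are then uniformly bounded, so a diagonal subsequence converges on $\bigcup_kP_k$. Its limit is $\sqrt{1+\eta}$-Lipschitz and extends by continuity to the required map $J$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Here $\alpha=\beta-1$, and $|\nabla f|\le2$ on $B^D$. Let $J$ be given by Theorem~\ref{thm:lift}, with $\eta=1$ in part (a). Put
$$q(x)=2J\big(\tfrac12\nabla f(x)\big),\qquad\delta=2\rho\sqrt{1+1/\eta}.$$
Then $|q(0)|\le\sqrt2$, and for all $x,x'\in\calS$ and $v\in\calS-\calS$,
\begin{equation}\label{eq:q}
|q(x)-q(x')|\le\sqrt{1+\eta}\,|\nabla f(x)-\nabla f(x')|,\qquad|\ip{q(x),Av}-\ip{\nabla f(x),v}|\le\delta|v|.
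\end{equation}
For a radius $r$ chosen below, let $N$ be a maximal $r$-separated subset of $\calS$ containing $0$. We will find $g$ such that
\begin{equation}\label{eq:interp}
g(Aa)=f(a)\quad\text{and}\quad\nabla g(Aa)=q(a)\qquad\text{for all }a\in N.
\end{equation}

For any such $g$, the error $e=f-g\circ A$ vanishes on $N$. Let $x,x'\in\calS$ lie within distance $2r$ of some $a\in N$. Compare $\nabla f$ with $\nabla f(a)$ on the segment $[x,x']$, and $\nabla g$ with $q(a)$ on $[Ax,Ax']$. Together with \eqref{eq:q}, this gives
\begin{equation}\label{eq:err}
|e(x)-e(x')|\le\Big(\delta+(2r)^\alpha+\tfrac32[g]_\beta(3r)^\alpha\Big)|x-x'|.
\end{equation}

(a) Take $r=(\rho/K)^{1/\alpha}$, so that $\delta\le3\rho=3Kr^\alpha$. Let $a\ne b\in N$ and $v=b-a$. Then $r\le|v|\le2|Av|$, so Taylor's theorem and \eqref{eq:q} give
$$|f(b)-f(a)-\ip{q(a),Av}|\le|v|^\beta+3Kr^\alpha|v|\le16K|Av|^\beta,\qquad|q(b)-q(a)|\le3|Av|^\alpha.$$
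Proposition~\ref{prop:ext}(a) provides $g$ satisfying \eqref{eq:interp} and $[g]_\beta\le CK$. Since $\nabla g(0)=q(0)$, we have $\|g\|_{C^\beta}\le CK$.

The factor in parentheses in \eqref{eq:err} is now at most $C\rho$. Every point of $\calS$ is within $r$ of $N$, so
$$|e|\le C\rho r=C(\rho^\beta/K)^{1/\alpha}\quad\text{on }\calS.$$
Moreover, $|e(x)-e(x')|\le C\rho|x-x'|$ for all $x,x'\in\calS$. This follows from \eqref{eq:err} when $|x-x'|\le r$, and from the bound on $|e|$ otherwise. Thus $h(Ax):=e(x)$ is well defined and $C\rho$-Lipschitz on $A\calS$. Extend it to $\R^d$ with the same Lipschitz constant, and truncate the extension at $\pm\sup_\calS|e|$.

(b) Take $r=4\delta/\eta$ and $M=(1+\eta)/(1-\rho)^2$. For $a\ne b\in N$ and $v=b-a$, we have $\delta|v|\le\frac\eta4|v|^2$. Applying the necessity part of Proposition~\ref{prop:ext}(b) to $f$, and then \eqref{eq:q}, we obtain
\begin{align*}
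f(b)-f(a)&\le\tfrac12\ip{\nabla f(a)+\nabla f(b),v}+\tfrac14|v|^2-\tfrac14|\nabla f(b)-\nabla f(a)|^2\\
&\le\tfrac12\ip{q(a)+q(b),Av}+\tfrac{1+\eta}4|v|^2-\tfrac1{4(1+\eta)}|q(b)-q(a)|^2\\
&\le\tfrac12\ip{q(a)+q(b),Av}+\tfrac M4|Av|^2-\tfrac1{4M}|q(b)-q(a)|^2.
\end{align*}
The sufficiency part provides $g$ satisfying \eqref{eq:interp} and $[g]_2\le M\le8$. By \eqref{eq:err}, $|e|\le Cr^2\le C\rho^2/\eta^3$ on $\calS$. \qed

\section{Proofs of Theorems~\ref{thm:converse} and \ref{thm:barrier}}\label{app:lower}
Both proofs use a one-dimensional estimate. Suppose that $\phi:\R\to\R$ has $[\phi]_\beta\le M$, and that $|\phi(jr/\ell)|\le\eps$ for $j=0,\dots,\ell$. Its Taylor polynomial of degree $\ell$ at $0$ is bounded by $\eps+Mr^\beta$ at these $\ell+1$ nodes. Lagrange interpolation therefore gives
\begin{equation}\label{eq:1d}
|\phi^{(m)}(0)|\le Cr^{-m}(\eps+Mr^\beta),\qquad 0\le m\le\ell.
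\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $z\in\conv(V\cup-V)$ be nonzero, and let $g$ correspond to $p=z/|z|$. For $v\in V$, the function $\phi(t)=g(tAv)-t\ip{p,v}$ has $[\phi]_\beta\le2^\beta K$. Since $Kr^\beta=\eps$, \eqref{eq:1d} yields
$$|\ip{\nabla g(0),Av}-\ip{p,v}|\le C\eps/r=CK^{1/\beta}\eps^{1-1/\beta}.$$
By convexity the same bound holds with $z$ in place of $v$. It remains to use $\ip{p,z}=|z|$ and $|\nabla g(0)|\le K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $n=D/2$, and let $(\sigma_{ab})$ be the $n\times n$ Walsh--Hadamard matrix, which has entries $\pm1$ and orthogonal columns. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[9,\infty)$. Define
$$f(x)=c_0\sum_{a=1}^n\chi\big(100\,|x-\tfrac12e_a|^2\big)\sum_{b=1}^n\sigma_{ab}\,x_{n+b}^2.$$
The $n$ cutoffs have disjoint supports, and each quadratic form has operator norm $1$. So the derivatives of $f$ of each order are bounded independently of $D$, and $\|f\|_{C^\beta}\le1$ for a suitable $c_0=c_0(\beta)>0$.

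Let $r=c_1K^{-1/(\beta-2)}$ with $c_1\le\frac15$. We use the error bound only at the points $\frac12e_a+(jr/\ell)e_{n+b}$ with $0\le j\le\ell$. Put $v_b=Ae_{n+b}$ and $H_a=\nabla^2g(\frac12Ae_a)$. Since $\ell\ge2$, the function $\phi(t)=g(\frac12Ae_a+tv_b)-c_0\sigma_{ab}t^2$ has $[\phi]_\beta\le2^\beta K$. By \eqref{eq:1d} with $\eps=cK^{-2/(\beta-2)}$,
$$|v_b^TH_av_b-2c_0\sigma_{ab}|\le C\big(c\,c_1^{-2}+c_1^{\beta-2}\big).$$
Choose first $c_1$ and then $c$ so small that the right side is at most $c_0$. Then $\sigma_{ab}\,v_b^TH_av_b\ge c_0$ for all $a,b$.

Because $|\frac12Ae_a|\le1$, we have $\|H_a\|\le CK$, and so $\|H_a\|_F\le CK\sqrt d$. The Cauchy--Schwarz inequality and the orthogonality of the columns of $(\sigma_{ab})$ give
$$c_0n^2\le\sum_a\Big\langle H_a,\sum_b\sigma_{ab}v_bv_b^T\Big\rangle\le CK\sqrt{nd}\,\Big(n\sum_b|v_b|^4\Big)^{1/2}\le CK\sqrt d\,n^{3/2}.$$
Hence $d\gtrsim n/K^2$.
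\end{proof}

\section{Proof of Theorem~\ref{thm:higher}}\label{app:higher}
We first transfer multilinear forms through $A$. The case $m=1$ of the following lemma is the minimax argument of \cite{MMMR,NN}.

\begin{lem}\label{lem:tensor}
Let $A$ be a convex $\rho$-JL embedding of $\calS$. For every $m$-linear form $T$ on $\R^D$ there is an $m$-linear form $T'$ on $\R^d$ such that $\|T'\|_F\le\|T\|_F$ and
$$|T[v_1,\dots,v_m]-T'[Av_1,\dots,Av_m]|\le\big((1+\rho)^m-1\big)\|T\|_F\qquad\text{for all }v_1,\dots,v_m\in U_\calS.$$
\end{lem}

\begin{proof}
Consider a convex combination $Z=\sum_i\lambda_iv_i\otimes h_i$, where $v_i\in U_\calS$ and the $h_i$ are vectors of norm at most $b$ in some Euclidean space. Let $\xi$ be a standard Gaussian vector in that space. The vector $Z\xi=\sum_i\lambda_i\ip{h_i,\xi}v_i$ lies in $s\conv(U_\calS)$, where $s=\sum_i\lambda_i|\ip{h_i,\xi}|$. Hence $|Z\xi|\le|AZ\xi|+\rho s$. Taking $L^2$ norms in $\xi$ gives
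$$\|Z\|_F\le\|(A\otimes I)Z\|_F+\rho b.$$
Let $\calT_m=\conv\{v_1\otimes\dots\otimes v_m:v_i\in U_\calS\}$. Apply this inequality to each tensor factor in turn, with $b=(1+\rho)^{j-1}$ at step $j$. We obtain
$$\|Z\|_F\le\|A^{\otimes m}Z\|_F+(1+\rho)^m-1\qquad\text{for all }Z\in\calT_m.$$
We may assume that $\|T\|_F=1$. By the minimax theorem,
$$\min_{\|T'\|_F\le1}\max_{Z\in\calT_m}\big(\ip{T,Z}-\ip{T',A^{\otimes m}Z}\big)=\max_{Z\in\calT_m}\big(\ip{T,Z}-\|A^{\otimes m}Z\|_F\big)\le(1+\rho)^m-1.$$
The lemma follows because $\calT_m$ is symmetric.
\end{proof}

Let $a\in\calS$, and let $P(x)=\sum_{m=0}^\ell T_m[x-a,\dots,x-a]$ be a polynomial. We define its \emph{transfer at $a$} to be
$$Q(y)=T_0+\sum_{m=1}^\ell T_m'[y-Aa,\dots,y-Aa].$$
The difference $P-Q\circ A$ vanishes at $a$. For $x,x'\in\calS$, the vectors $x-a$, $x'-a$, and $x-x'$ all belong to $\calS-\calS$. Changing one argument at a time and using Lemma~\ref{lem:tensor} with $\rho\le\frac12$, we find that
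\begin{equation}\label{eq:transfer}
\Lip(P-Q\circ A)\le C\rho\sum_{m=1}^\ell\|T_m\|_FR^{m-1}\qquad\text{on }\{x\in\calS:|x-a|\le R\}.
\end{equation}

Next we need partitions of unity whose derivatives do not depend on $d$. By Proposition~\ref{prop:Gauss}, $\calS$ has a $\frac12$-JL embedding into a space of dimension $O(\omega^2)$. A volume comparison there gives an integer $1\le k\le C\omega^2$ such that, for every $t>0$, each $t$-separated subset of $\calS$ of diameter at most $12t$ has at most $2^k$ points. The next lemma is a smooth counterpart of the partitions in \cite{LN}.

\begin{lem}\label{lem:pu}
Let $A$ be a $\frac12$-JL embedding of $\calS$, and let $N$ be a maximal $t$-separated subset of $\calS$. There are smooth functions $\phi_a\ge0$ on $\R^d$, indexed by $a\in N$, such that $\phi_a(y)=0$ when $|y-Aa|\ge3t$, $\sum_a\phi_a=1$ on $A\calS$, and
$$\sum_{a\in N}\|\nabla^m\phi_a(y)\|\le C(k/t)^m\qquad\text{for all $y\in\R^d$ and $0\le m\le\ell+1$.}$$
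\end{lem}

\begin{proof}
With $\chi$ as in Appendix~\ref{app:lower}, put
$$\chi_a(y)=\chi\big(|y-Aa|^2/t^2\big),\qquad\psi_a=\chi_a^{k+\ell+1},\qquad\Psi=\sum_a\psi_a.$$
Then $\Psi\ge1$ on $A\calS$, and at most $2^k$ of the $\chi_a$ are nonzero at any point. The chain rule gives $\|\nabla^m\psi_a\|\le C(k/t)^m\chi_a^k$ for $m\le\ell+1$. We have $\chi_a^k\le2^{\ell+1}\psi_a$ where $\chi_a\ge\frac12$, and $\chi_a^k\le2^{-k}$ elsewhere. Therefore
$$\sum_a\|\nabla^m\psi_a\|\le C(k/t)^m(1+\Psi).$$
Fix a smooth positive function $\theta$ on $\R$ with $\theta(s)=1/s$ for $s\ge1$. Since $|\theta^{(i)}(s)|\le C(1+s)^{-i-1}$ for $s\ge0$ and $i\le\ell+1$, the chain rule gives $\|\nabla^m(\theta\circ\Psi)\|\le C(k/t)^m/(1+\Psi)$. By the Leibniz rule, the functions $\phi_a=\psi_a\cdot(\theta\circ\Psi)$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
Put $r=(k\rho)^{1/(\beta-1)}$ and $t_j=2^{1-j}$, and let $n\ge0$ be the least integer with $t_n\le r$. Then $n\le C\log(1/\rho)$. Let $N_j$ be a maximal $t_j$-separated subset of $\calS$, with $N_0=\{0\}$, and let $(\phi^j_a)_{a\in N_j}$ be given by Lemma~\ref{lem:pu}. Note that $\phi_a^j(Ax)\ne0$ implies $|x-a|<6t_j$ for $x\in\calS$.

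\emph{Step 1: Decomposition by scale.} Let $P_a$ be the Taylor polynomial of $f$ of degree $\ell$ at $a$, and put $f_j(x)=\sum_{a\in N_j}\phi_a^j(Ax)P_a(x)$. On $\calS$ we have $f_0=P_0$, $|f-f_n|\le Cr^\beta$, and
$$f_j(x)-f_{j-1}(x)=\sum_{a\in N_j,\,b\in N_{j-1}}\phi^j_{ab}(Ax)\,(P_a-P_b)(x),\qquad\text{where }\phi^j_{ab}=\phi_a^j\phi_b^{j-1}.$$
The functions $\phi^j_{ab}$ sum to $1$ on $A\calS$ and obey the derivative bounds of Lemma~\ref{lem:pu} with $t=t_j$. We discard those that vanish identically, so that $|a-b|\le18t_j$ in every remaining term. Taylor's theorem, applied to $\nabla^mf$ in the Frobenius norm, then gives
\begin{equation}\label{eq:coef}
\|\nabla^m(P_a-P_b)(a)\|_F\le Ct_j^{\beta-m},\qquad0\le m\le\ell.
\end{equation}

\emph{Step 2: Transfer.} Let $Q_0$ be the transfer of $P_0$ at $0$, and let $Q^j_{ab}$ be the transfer of $P_a-P_b$ at $a$. By \eqref{eq:transfer} and \eqref{eq:coef}, the function $E^j_{ab}=P_a-P_b-Q^j_{ab}\circ A$ is $C\rho t_j^{\beta-1}$-Lipschitz and bounded by $C\rho t_j^\beta$ on $\{x\in\calS:|x-a|\le7t_j\}$. Define
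$$e_j(x)=\sum_{a,b}\phi^j_{ab}(Ax)E^j_{ab}(x)\quad(j\ge1),\qquad e_0=P_0-Q_0\circ A.$$
For $j\ge1$ we have $|e_j|\le C\rho t_j^\beta$ on $\calS$. Moreover, $e_j$ is $Ck\rho t_j^{\beta-1}$-Lipschitz on $\calS$. For $|x-x'|>t_j$ this follows from the bound on $|e_j|$. For $|x-x'|\le t_j$, both points are within $7t_j$ of $a$ in every term that contributes, and we use
$$\sum_{a,b}|\phi^j_{ab}(Ax)-\phi^j_{ab}(Ax')|\le Ck|x-x'|/t_j.$$
By \eqref{eq:transfer}, $e_0$ is $C\rho$-Lipschitz on $\calS$. Summing a geometric series, we see that $e=\sum_{j=0}^ne_j$ is Lipschitz on $\calS$ with constant $Ck\rho=Cr^{\beta-1}$. By construction, for $x\in\calS$,
$$f_n(x)=Q_0(Ax)+\sum_{j=1}^n\sum_{a,b}\phi^j_{ab}(Ax)Q^j_{ab}(Ax)+e(x).$$

\emph{Step 3: Absorbing the error.} Define $g=Q_0+e(0)+\sum_{j=1}^ng_j$, where
$$g_j=\sum_{a,b}\phi^j_{ab}\cdot\big(Q^j_{ab}+e(a)-e(b)\big).$$
On $A\calS$ the added constants telescope, so
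$$|f_n(x)-g(Ax)|=\Big|e(x)-\sum_{a\in N_n}\phi^n_a(Ax)e(a)\Big|\le Cr^{\beta-1}t_n\le Cr^\beta.$$
Hence $|f-g\circ A|\le Cr^\beta\le C(\omega^2\rho)^{\beta/(\beta-1)}$ on $\calS$.

\emph{Step 4: Smoothness.} For $1\le j\le n$ we have $t_j>r/2$, and so $|e(a)-e(b)|\le Ct_j^\beta$. Combine this with \eqref{eq:coef} and the norm bound in Lemma~\ref{lem:tensor}. It follows that the $m$-th derivative of $Q^j_{ab}+e(a)-e(b)$ has norm at most $Ct_j^{\beta-m}$ on the support of $\phi^j_{ab}$. The Leibniz rule gives $\|\nabla^mg_j\|\le Ck^mt_j^{\beta-m}$ on $\R^d$ for $m\le\ell+1$.

These bounds are summable in $j$ when $m\le\ell$, and $\|Q_0\|_{C^\beta}\le C$. Thus $\|\nabla^mg(0)\|\le Ck^\ell$ for $1\le m\le\ell$. Also,
$$\|\nabla^\ell g(y)-\nabla^\ell g(y')\|\le Ck^\ell\sum_{j=1}^nt_j^\alpha\min\Big\{1,\frac{k|y-y'|}{t_j}\Big\}.$$
The sum is at most $C(k|y-y'|)^\alpha$ if $\alpha<1$, and at most $nk|y-y'|$ if $\alpha=1$. We conclude that $\|g\|_{C^\beta}\le C\lambda k^\beta\le C\lambda\omega^{2\beta}$.
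\end{proof}

\section{Proof of Theorem~\ref{thm:net}}\label{app:net}
In this proof constants may depend on $\beta$ and $\omega$. The value $f(0)$ can be placed in the output bias, so assume that $f(0)=0$. Let $r=c'\eps^{1/\beta}$ with $c'$ small, and let $\rho=r^{\beta-1}\le\frac12$. The first layer computes $(A_0x,Ax)$, where $A_0$ is a $\frac12$-JL embedding of $\calS$ into $\R^{d_0}$ with $d_0\lesssim\omega^2$, and $A$ is a convex $\rho$-JL embedding. Proposition~\ref{prop:Gauss} supplies both within the stated number of rows.

We use the spike function $\phi$ of \cite{Y18,KWI}. It takes values in $[0,1]$, is supported in $[-1,1]^{d_0}$, and is computed exactly by a ReLU network whose size depends only on $d_0$. Its integer translates sum to $1$. Keep those functions $\phi_\nu(x)=\phi(A_0x/r-\nu)$, $\nu\in\mathbb Z^{d_0}$, that do not vanish identically on $\calS$. The part of $\calS$ in a ball of radius $\eps^{1/\beta}$ meets a bounded number of their supports, so there are at most $C'\calN(\calS,\eps^{1/\beta})$ of them.

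Pick $a_\nu\in\calS$ with $\phi_\nu(a_\nu)\ne0$, and let $Q_\nu$ be the transfer at $a_\nu$ of the Taylor polynomial $P_{a_\nu}$. If $x\in\calS$ and $\phi_\nu(x)\ne0$, then $|x-a_\nu|\le R:=4\sqrt{d_0}\,r$, and we may assume that $R\le1$. Taylor's theorem and \eqref{eq:transfer} give
$$\Big|f(x)-\sum_\nu\phi_\nu(x)Q_\nu(Ax)\Big|\le C(R^\beta+\rho R)\le\frac\eps2\qquad\text{on }\calS,$$
once $c'$ is small enough.

The sum is a linear combination, with bounded coefficients, of $W\le C'\calN(\calS,\eps^{1/\beta})d^\ell$ products. Each product consists of one $\phi_\nu(x)$ and at most $\ell$ coordinates of $Ax-Aa_\nu$. These factors are bounded by $3$ and do not depend on $f$. By \cite[Proposition 3]{Y17}, a product of two bounded numbers can be approximated to within $\gamma$ using $O(\log\frac1\gamma)$ edges and layers. Apply this at most $\ell$ times per product, with $\gamma$ a small multiple of $\eps/W$. The total additional error is at most $\eps/2$. Since $\log W\le C'\log\frac1\eps$, the size and depth are as claimed. \qed

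\section{Proofs of Propositions~\ref{prop:sparse} and \ref{prop:lowrank} and of Remark~\ref{rem:finite}}\label{app:appl}
\emph{Upper bounds.} The unit secants are $2s$-sparse in the first case and have rank at most $2s$ in the second. The standard Gaussian width estimates for these sets give $\omega^2\le C\kappa$. By Proposition~\ref{prop:Gauss}, a Gaussian matrix is a convex $\rho$-JL embedding with $\rho=C\sqrt{\kappa/d}\le\frac12$, with probability at least $1-e^{-\kappa}$. Now apply Theorem~\ref{thm:main}(a) with $K/C$ in place of $K$.

\emph{Lower bounds.} Suppose that $A$ achieves error $\eps$ for all linear $f$ of norm one. If $\eps>K$ there is nothing to prove. Otherwise, apply Theorem~\ref{thm:converse} with $V$ the set of unit vectors in $\calS$. It shows that
$$|z|\le CK^{1/\beta}\eps^{1-1/\beta}\qquad\text{for all }z\in\conv(V)\cap\ker A.$$
The lower bound in \eqref{eq:rate} follows once we find such a $z$ with $|z|\ge c\sqrt{\kappa/d}$.

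For sparse vectors we use the Garnaev--Gluskin bound on Gelfand widths \cite[Chapter 10]{FR}. It states that if $d<D$, then $\ker A$ contains a unit vector $u$ with
\begin{equation}\label{eq:GG}
\|u\|_1\le C\max\Big\{1,\sqrt{d/\log(eD/d)}\Big\}.
\end{equation}
In our range, $\log(eD/d)\ge\frac12\log(eD/s)$ and $d\ge\kappa$, so $\|u\|_1\le C\sqrt{sd/\kappa}$. Sort the coordinates of $u$ by decreasing magnitude and split them into consecutive blocks of size $s$. The Euclidean norms of the blocks sum to at most $L=1+\|u\|_1/\sqrt s\le C\sqrt{d/\kappa}$. Hence $z=u/L$ lies in $\conv(V)$ and has the required norm.

For matrices, let $j=\lfloor d/n\rfloor+1\le n$. The matrices supported on the first $j$ rows form a space of dimension $jn>d$, so $\ker A$ contains a matrix $u$ of rank at most $j$ and Frobenius norm $1$. Its singular value decomposition splits it into $L=\lceil j/s\rceil\le Cd/\kappa$ orthogonal pieces of rank at most $s$. Their norms sum to at most $\sqrt L$, so we may take $z=u/\sqrt L$.

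\emph{Finite sets.} For Remark~\ref{rem:finite}, let $D=n-1$, $r=(\eps/K)^{1/\beta}$, and $\calS=\{0,re_1,\dots,re_D\}$. Here $\ell=1$, so Theorem~\ref{thm:converse} applies with $V=\{e_1,\dots,e_D\}$. Suppose that $d<\sqrt D$, and take $z=u/\|u\|_1$ with $u$ as in \eqref{eq:GG}. This gives $\min\{1,\sqrt{\log(eD/d)/d}\}\le C\delta$. When $\delta$ is below a small constant, it follows that $d\gtrsim\delta^{-2}\log n$. \qed

\end{document}
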